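# Tight Error Bounds for Repeated Diffusion and Hard Thresholding in Distributed Sparse Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—The diffusion algorithm DiPSHTP thresholds both before and after the nodes average their estimates, and its known analysis loses the golden ratio each time. This paper shows that such losses do not multiply. If every node starts within $\varepsilon$ of a $K$-sparse signal, then $r$ rounds of averaging and thresholding leave an error of order at most $\varepsilon\min\{\sqrt K,\,r/\sqrt{\ln(r+1)}\}$, and weights that vary between rounds attain this order. For one fixed symmetric combination matrix and unrestricted $K$, the worst-case root-mean-square error has order $\varepsilon\sqrt r$. After one round, the signal outside the selected support has norm at most $1.7854\ldots\varepsilon$, and this constant is optimal. These bounds determine, up to constants, the worst-case restricted isometry threshold of unit-step DiPSHTP with $r$ rounds per iteration. For $r=1$, the threshold over all networks and all $K$ is exactly $(2\sqrt2-1)/\sqrt{14}\approx0.4887$.**

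***Index Terms*—Compressed sensing, diffusion networks, hard thresholding, error amplification, restricted isometry constant (RIC).**

## I. Introduction

Consider $L$ networked nodes that observe one $K$-sparse vector $\mathbf x\in\mathbb C^N$ through

$$\mathbf y_v=\mathbf A_v\mathbf x+\mathbf e_v,\qquad v=1,\dots,L,\tag{1}$$

where $\mathbf A_v$ has fewer rows than columns and $\mathbf e_v$ is noise. To keep its messages short, a node can apply the hard thresholding operator $\mathcal H_K$ to everything it transmits.

One application of $\mathcal H_K$ enlarges the distance to $\mathbf x$ by a factor of at most $\eta=(1+\sqrt5)/2$, and this factor is tight [4], [5]. Existing analyses handle several applications by multiplying single-step constants. This is done for MoDiFIGHT [6], and for distributed hard thresholding pursuit [7], where it gives the condition $\delta_{3K}<1/3$. Likewise, the bound of [11] for hierarchically merged truncated SVDs is exponential in the number of levels.

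Shashank, Bapat and Chakraborty [1] introduced DiPSHTP, a diffusion version of the power series method of [3]. Their analysis pays $\eta^2$ for its two thresholdings, which gives $\delta_{3K}<0.3568\ldots$ for the unit step. Other network algorithms use several communication rounds per iteration [8], or threshold after each exchange [9], [10]. With $r$ such rounds, the argument of [1] would pay $\eta^{r+1}$. We ask what the true price is, and obtain the following answers.

(i) For arbitrary weights, possibly varying between rounds, the worst-case amplification has order $\min\{\sqrt K,\,r/\sqrt{\ln(r+1)}\}$ (Theorem 1).

(ii) For fixed symmetric weights and unrestricted $K$, the worst-case root-mean-square amplification has order $\sqrt r$ (Theorem 2).

(iii) For one round, the sharp constant for the missed part of the signal is $1.7854\ldots$, in place of $\eta^2=2.618\ldots$ (Theorem 3).

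(iv) These bounds give convergence guarantees with noise for general power series (Theorem 4), and matching noiseless counterexamples for the unit step (Theorem 5). In particular, the worst-case threshold falls to zero as $r$ and $K$ grow.

## II. Problem Setup and Algorithm

### A. Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $a_+=\max\{a,0\}$. For an index set $T$, $\overline T$ is its complement, $\mathbf 1_T$ is its indicator, and $(\mathbf u)_T$ is $\mathbf u$ with the entries outside $T$ set to zero. The operator $\mathcal H_K$ *retains* $K$ entries of largest magnitude and *discards* the rest, with ties broken arbitrarily. The vector $\mathrm{PS}(\mathbf y,\mathbf A,T)$ minimizes $\|\mathbf y-\mathbf A\mathbf u\|$ over $\mathbf u$ supported in $T$. The constant $c>0$ and the constants in $O(\cdot)$ and $\asymp$ are absolute.

Fix $S\supseteq\operatorname{supp}(\mathbf x)$ with $|S|=K$. Any thresholding discards as many indices in $S$ as it retains outside $S$. We *pair* these indices bijectively.

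### B. Network Model

A combination matrix is nonnegative with unit row sums. Given combination matrices $\mathbf C_1,\dots,\mathbf C_r$, $r\ge1$, and inputs $\mathbf z_v$, a *run* with budget $K$ is

$$\mathbf w_v^0=\mathbf z_v,\qquad \boldsymbol\phi_v^k=\mathcal H_K(\mathbf w_v^k),\qquad \mathbf w_v^{k}=\sum_u[\mathbf C_k]_{vu}\boldsymbol\phi_u^{k-1}.\tag{2}$$

The run is *strict* if, in every thresholding, each retained magnitude exceeds each discarded one. The supports in a strict run survive small perturbations of the inputs and weights. Put

$$\varepsilon=\max_u\|\mathbf z_u-\mathbf x\|,\qquad T_v=\operatorname{supp}(\boldsymbol\phi_v^r).$$

Note that $\|(\mathbf x)_{\overline{T_v}}\|\le\|\boldsymbol\phi_v^r-\mathbf x\|$.

### C. DiPSHTP with $r$ Rounds

Each node has a power series $q_v$ that converges and is positive on the spectrum of $\mathbf A_v\mathbf A_v^H$. Its extreme values there are $\beta^{(v)}_{\min}$ and $\beta^{(v)}_{\max}$. The algorithm in Table I uses one fixed combination matrix $\mathbf C=[c_{vu}]$. The case $r=1$ is the DiPSHTP of [1].

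**TABLE I. Iteration $n+1$ at node $v$, starting from $\mathbf x_v^0=\mathbf 0$**

| Step | Operation |
|---|---|
| S1 | $\mathbf z_v=\mathbf x_v^n+\mathbf A_v^Hq_v(\mathbf A_v\mathbf A_v^H)(\mathbf y_v-\mathbf A_v\mathbf x_v^n)$ |
| S2 | Perform the run (2) with $\mathbf C_1=\dots=\mathbf C_r=\mathbf C$ |
| S3 | $\mathbf x_v^{n+1}=\mathrm{PS}(\mathbf y_v,\mathbf A_v,T_v)$ |

## III. Preliminaries

**Definition 1.** *The RIC $\delta_s^{(v)}$ is the least $\delta$ such that $\big|\|\mathbf A_v\mathbf u\|^2-\|\mathbf u\|^2\big|\le\delta\|\mathbf u\|^2$ for all $s$-sparse $\mathbf u$.*

**Lemma 1** ([4], [5])**.** *For every $\mathbf z$, $\|\mathcal H_K(\mathbf z)-\mathbf x\|\le\eta\|\mathbf z-\mathbf x\|$.*

**Lemma 2** ([3, Lemmas 3.3, 3.4])**.** *If $U\supseteq S$ and $|U|\le2K$, then the vector in Step S1 satisfies*

$$\|(\mathbf z_v-\mathbf x)_U\|\le\rho_v\|\mathbf x_v^n-\mathbf x\|+\beta_{\max}^{(v)}\sqrt{1+\delta_{2K}^{(v)}}\,\|\mathbf e_v\|,$$

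*where $\rho_v=\max\{1-(1-\delta_{3K}^{(v)})\beta_{\min}^{(v)},\ (1+\delta_{3K}^{(v)})\beta_{\max}^{(v)}-1\}$.*

**Lemma 3** ([3, Lemma 3.5], [7, Lemma 1])**.** *If $|T|\le K$ and $\delta_{2K}^{(v)}\le\delta<1$, then*

$$\|\mathbf x-\mathrm{PS}(\mathbf y_v,\mathbf A_v,T)\|\le\frac{\|(\mathbf x)_{\overline T}\|}{\sqrt{1-\delta^2}}+\frac{\sqrt{1+\delta}}{1-\delta}\|\mathbf e_v\|.$$

**Lemma 4** (Birkhoff; see [13])**.** *A doubly stochastic matrix is a convex combination of permutation matrices.*

## IV. Error Amplification Analysis

### A. Arbitrary Weights

Let $\Gamma(r,K)=\min\{\sqrt K,\ (r+1)/\sqrt{\ln(r+1)}\}$.

**Theorem 1.** *Every run satisfies $\max_v\|\boldsymbol\phi_v^r-\mathbf x\|\le\sqrt{12}\,\Gamma(r,K)\,\varepsilon$. Conversely, for all $r$ and $K$ there are a signal and a strict run, with symmetric matrices $\mathbf C_k$ depending on $k$, such that $\|(\mathbf x)_{\overline{T_v}}\|\ge c\,\Gamma(r,K)\,\varepsilon>0$ at every node.*

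*Proof.* For the upper bound, scale so that $\varepsilon=1$.

*Step 1 (each discarded entry is small).* Define $\tau>0$ by $\sum_{i\in S}(\tau-|x_i|)_+^2=1$. The set

$$\Big\{\mathbf w:\ \sum_i(|w_i|-|x_i|)_+^2\le1\Big\}$$

contains the inputs, is convex, and is closed under zeroing entries. Hence it contains every $\mathbf w_v^k$.

Let $\theta$ be the $K$-th largest magnitude of such a vector. Sum over the retained indices and use that $S$ carries the $K$ largest $|x_i|$. This gives $\sum_{i\in S}(\theta-|x_i|)_+^2\le1$. Thus every discarded entry has magnitude at most $\tau$.

*Step 2 (their sum is small).* Let $D\subseteq S$ be the part of $S$ discarded from an input $\mathbf z$. If $i\in D$ is paired with $j$, then $|z_j|\ge|z_i|$, so $|x_i-z_i|^2+|z_j|^2\ge|x_i|^2/2$. Hence $\|(\mathbf x)_D\|\le\sqrt2$. Since $\tau\le(\tau-|x_i|)_++|x_i|$, we get $\tau\sqrt{|D|}\le1+\sqrt2$. Therefore

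$$\|(\boldsymbol\phi^0_v)_{\overline S}\|_1\le\sqrt{|D|}\le\ell:=(1+\sqrt2)/\tau.$$

Averaging and zeroing preserve the bound $\ell$. By pairing, the entries of $S$ discarded in any one thresholding have $\ell_1$-norm at most $\ell$.

*Step 3 (two scales).* Let $R=r+1$, $t=1+2R/\ln R$ and $S_1=\{i:|x_i|>t\tau\}$. Averaging does not increase the largest error over nodes on any fixed index set.

On $S_1$, a discarded entry has $|x_i-w_i|\ge(1-1/t)|x_i|$. So a thresholding multiplies the error there by at most $t/(t-1)$. Off $S_1$, discarding $w_i$ adds at most $2|x_i||w_i|$ to the squared error, for a total of at most $2t\tau\ell$. After $R$ thresholdings,

$$\|\boldsymbol\phi_v^r-\mathbf x\|^2\le e^{2R/(t-1)}+1+2(1+\sqrt2)Rt\le\frac{12R^2}{\ln R}.$$

Here we used $e^{2R/(t-1)}=R$, $1\le R/2$ and $R\le R^2/(e\ln R)$.

*Step 4 (the bound in $K$).* Let $S_2=\{i:|x_i|>2\}$. By induction, the error on $S_2\cup\overline S$ stays at most 1. Indeed, this bound makes the entries on $S_2$ larger than those off $S$, so by pairing none of them is discarded. On each remaining coordinate the error stays at most 2. Thus $\|\boldsymbol\phi_v^r-\mathbf x\|^2\le4K+1$.

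*Step 5 (an example).* Let $J=2^n$ with $n\ge1$. Choose $M=2^p$ with $J/n\le M<2J/n$, so that $1\le p\le n$. Put $\tau_k=M^{-1/2}\min\{1,2^{p-k}\}$.

The nodes are pairs $(a,b)$ of $n$-bit strings. Let $Z_k(a)$ be the set of $2^k$ strings that agree with $a$ in bits $k+1,\dots,n$. The coordinates form two copies $P,F$ of $\{0,1\}^n$, together with blocks $E_j=\{0,1\}\times\{1,\dots,2^{j-1}\}$ for $1\le j\le p$. Let $\mathbf x=\mathbf 1_P$.

For $0\le k\le n$, the vector $\mathbf d_k(b)$ has the following nonzero entries:

- $\tau_0$ on all of $E_j$, for $j\le k$;
- $2\tau_0$ on the half of $E_j$ with first component $b_j$, for $j>k$;
- $\tau_k$ on the subset $Z_{\max\{k,p\}}(b)$ of $F$.

These are $2M-2+2^k$ entries, all at least $\tau_k$. Averaging $\mathbf d_{k-1}(b)$ over the bit $b_k$ gives $\mathbf d_k(b)$.

Take the budget $K_0=J+2M-2$. We arrange that after phase $k$, node $(a,b)$ holds

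$$\mathbf 1_{P\setminus Z_k(a)}+\mathbf d_k(b).\tag{3}$$

The inputs are (3) with $k=0$, so $\varepsilon^2\le6$.

In phase $k$, let $a'$ be $a$ with bit $k$ flipped. Node $(a,b)$ holds 0 on $Z_{k-1}(a)\subset P$ and a value $y$, initially 1, on $Z_{k-1}(a')\subset P$. While $y>\tau_k$, it gives weight $\tau_k/(2y)$ to $(a',b)$ and the remaining weight to itself. The two values become $\tau_k/2$ and $y-\tau_k/2$, and the former is strictly discarded.

Once $y\le\tau_k$, one round averages uniformly over the bits $a_k$ and $b_k$. This produces $\mathbf d_k(b)$ off $P$ and $y/2<\tau_k$ on $Z_k(a)$, so thresholding gives (3).

Phase $k$ takes at most $2/\tau_k$ rounds. The $n$ phases therefore take at most

$$2\sqrt M\,(p+2J/M)\le9\sqrt{nJ}$$

rounds. At the end every node has lost all of $P$, so $\|(\mathbf x)_{\overline{T_v}}\|^2=J$.

Choose the largest $n$ with $81n2^n\le r^2$ and $3\cdot2^n\le K$. Then $K_0<K$ and $J\ge c\,\Gamma(r,K)^2$. Pad the run with identity rounds, and with $K-K_0$ coordinates on which the signal and all inputs equal 1. If no such $n$ exists, then $\Gamma$ is bounded. In that case one node with $\mathbf x=(1,0)$ and $\mathbf z=(0,1)$, padded in the same way, suffices. □

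### B. Fixed Symmetric Weights

**Theorem 2.** *If every $\mathbf C_k$ equals one symmetric matrix $\mathbf C$, then*

$$\sum_v\|\boldsymbol\phi_v^r-\mathbf x\|^2\le\eta^2(\sqrt r+\sqrt2)^2\sum_v\|\mathbf z_v-\mathbf x\|^2.$$

*Conversely, for every $r$ there are $K$, a signal and a strict run of this kind such that $\|(\mathbf x)_{\overline{T_v}}\|\ge c\sqrt r\,\varepsilon>0$ at every node.*

*Proof. Step 1 (energy loss).* We adapt the two-step energy used for symmetric threshold networks [12]. Let $\boldsymbol\Phi_k$ have rows $\boldsymbol\phi_v^k$, let every row of $\mathbf X$ be $\mathbf x$, and put $\mathbf Y=\boldsymbol\Phi_0-\mathbf X$. The function

$$F(\mathbf U,\mathbf V)=\|\mathbf U\|^2+\|\mathbf V\|^2-2\operatorname{Re}\langle\mathbf U,\mathbf C\mathbf V\rangle$$

is symmetric in its arguments. Among matrices with $K$-sparse rows, $\boldsymbol\Phi_k$ minimizes $F(\cdot,\boldsymbol\Phi_{k-1})$, and the minimum is $\Delta_k=\|\boldsymbol\Phi_{k-1}\|^2-\|\boldsymbol\Phi_k\|^2$. Hence

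$$\Delta_{k+1}\le F(\boldsymbol\Phi_{k-1},\boldsymbol\Phi_k)=\Delta_k,\qquad \Delta_1\le F(\mathbf X,\boldsymbol\Phi_0)=\|\mathbf Y\|^2.$$

It follows that $\|\boldsymbol\Phi_0\|^2-\|\boldsymbol\Phi_r\|^2\le r\|\mathbf Y\|^2$.

*Step 2 (from energy to error).* Freezing the retained sets gives a linear contraction $\mathcal M$ with $\mathcal M\boldsymbol\Phi_0=\boldsymbol\Phi_r$. Thus $|\mathbf U|_*=(\|\mathbf U\|^2-\|\mathcal M\mathbf U\|^2)^{1/2}$ is a seminorm. Each entry of $\mathcal M\mathbf X$ is $fx_i$ for some $f\in[0,1]$, and $(1-f)^2\le1-f^2$. So $\|\mathbf X-\mathcal M\mathbf X\|\le|\mathbf X|_*$, and

$$\|\boldsymbol\Phi_r-\mathbf X\|\le|\boldsymbol\Phi_0|_*+|\mathbf Y|_*+\|\mathcal M\mathbf Y\|\le(\sqrt r+\sqrt2)\|\mathbf Y\|.$$

Lemma 1 completes the upper bound.

*Step 3 (reduction of the converse).* Let $\mathbf W$ be symmetric, doubly stochastic and block diagonal, with $\mathbf x$ constant on each block. Any strict iteration $\mathbf g\mapsto\mathcal H_K(\mathbf W\mathbf g)$ started at $\mathcal H_K(\mathbf z)$ can be simulated by a network.

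To see this, use Lemma 4 to write $\mathbf W=\sum_\sigma\pi(\sigma)\sigma$ over block-preserving permutation matrices. By symmetry we may take $\pi(\sigma)=\pi(\sigma^{-1})$. Let all block-preserving permutations be the nodes, with $c_{\sigma\sigma'}=\pi(\sigma^{-1}\sigma')$ and inputs $\sigma\mathbf z$. Then $\mathbf C$ is symmetric, and node $\sigma$ always holds $\sigma\mathbf g$.

We specify $\mathbf W$ through classes of coordinates with rational masses $m_i$ and symmetric conductances $\kappa_{ij}$, where $\sum_j\kappa_{ij}\le m_i$. Class $i$ has $Dm_i$ coordinates, for a common denominator $D$. The entries of $\mathbf W$ between classes $i\ne j$ are $\kappa_{ij}/(Dm_im_j)$, and the remaining weight is on the diagonal. On vectors that are constant on classes,

$$(\mathbf W\mathbf g)_i=g_i+\frac1{m_i}\sum_j\kappa_{ij}(g_j-g_i).$$

*Step 4 (three blocks).* The one-node example covers bounded $r$. So let $n=\lfloor r/4\rfloor$ be large, and put $t=1/\lceil\ln n\rceil$. Define

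$$R_0=t^{-2},\qquad R_{j+1}=R_j-\tfrac t2\max\{R_j,1\},$$

up to the first index $h$ with $R_h\le t$. Then $R_h>t/2$. Set $R_{h+1}=0$ and $\kappa_{-1}=0$, and for $0\le j\le h$ put

$$\kappa_j=\frac1{R_j-R_{j+1}},\qquad m_j=2(\kappa_{j-1}+\kappa_j).$$

We have $4t\le m_j\le8/(t\max\{R_j,1\})$. The $R_j\ge1$ form a geometric sequence of ratio $1-t/2$, and there are $O(1/t)$ others. Hence

$$m:=\sum_{j\le h}m_j=O(t^{-2}),\qquad\sum_{j\le h}m_j(R_j/R_0)^2=O(1).\tag{4}$$

Choose irrational numbers with $2t>\beta>t_0>\dots>t_h>t$. The blocks are as follows.

- *Block $P$, with signal 1.* Classes $0,\dots,h+1$ form a path with masses $m_0,\dots,m_h,n$ and conductances $\kappa_0,\dots,\kappa_h$. The input is $\bar g_j=1-R_j/R_0$.
- *Block $B$, with signal $\beta$.* A reservoir of very large mass has input $\beta$. For each $j\le h$, a class $j'$ of mass $m_j$ has input $t_j$ and is joined to the reservoir with conductance $m_jt_j/\beta$.
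- *Block $Q$, with signal 0.* A class $Q_1$ of mass $m$ has input $4\beta$, and a class $Q_2$ of mass $n$ has input 0. They are joined with conductance $1/n$.

Take $K=|P\cup B|=|B\cup Q|$. By (4), $\varepsilon^2=O(D)$, whereas $\|(\mathbf x)_P\|^2\ge nD$. It remains to show that the support becomes $B\cup Q$ within $4n$ rounds and stays there.

*Step 5 (an auxiliary iteration on $P$).* Let $\Theta$ set $g_j$ to zero whenever $j\le h$ and $g_j<t_j$. Put $\mathbf g^0=\Theta\bar{\mathbf g}$ and $\mathbf g^{k+1}=\Theta\mathbf W\mathbf g^k$. All these values are rational. With currents $I_j=\kappa_j(g_{j+1}-g_j)$ and $I_{-1}=I_{h+1}=0$, and with $m_{h+1}=n$, we have

$$(\mathbf W\mathbf g)_j=g_j+(I_j-I_{j-1})/m_j.$$

The currents $I_0,\dots,I_h$ of $\bar{\mathbf g}$ all equal $t^2$. So $\mathbf W$ increases only its zeroth entry, to $t/4$, and $\Theta\mathbf W\bar{\mathbf g}\le\Theta\bar{\mathbf g}$. Since $\Theta$ and $\mathbf W$ preserve order, $\mathbf g^k$ is nonincreasing in $k$.

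For $\mathbf g$ nondecreasing in $j$,

$$(\mathbf W\mathbf g)_{j+1}-(\mathbf W\mathbf g)_j\ge\Big(1-\frac{\kappa_j}{m_j}-\frac{\kappa_j}{m_{j+1}}\Big)(g_{j+1}-g_j),$$

and the first factor on the right is positive. By induction, $\mathbf g^k$ and $\mathbf W\mathbf g^k$ are nondecreasing in $j$ and strictly increasing on their supports.

Call a round *quiet* if $\sum_{j\le h}m_j(g_j^k-g_j^{k+1})\le t^2/2$. At most $2m/t^2=O(\ln^4n)$ rounds are not quiet. A quiet round creates no new zero, since that would contribute more than $4t^2$.

Consider a quiet round. Let $j$ be the last zero of $\mathbf g^k$, and let $f=g_{h+1}^k$. Then $I_i\ge I_j-t^2/2$ for $j\le i\le h$.

If $j<h$, then $I_j>\kappa_jt=2/\max\{R_j,1\}$. The case $R_j\ge1$ would give

$$f=\sum_{i=j}^hI_i(R_i-R_{i+1})\ge2-t^2R_j/2\ge3/2,$$

which is impossible. So $R_j<1$ and $I_h\ge1$. If instead $j=h$, then $I_h=f/R_h\ge f/t$.

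Every quiet round therefore lowers $f$ by at least $\min\{1,f/t\}/n$. After $n$ quiet rounds we have $f\le t$, and after $2n$ more we have $f\le te^{-2/t}\le t/n^2$. This takes fewer than $4n$ rounds in all.

*Step 6 (the actual iteration).* First hold the reservoir at $\beta$. Before each thresholding, class $j'$ has value at least $t_j$, with equality initially and whenever it was just discarded. As long as $Q_2$ is discarded, $Q_1$ stays in $[2\beta,4\beta]$ for $4n$ rounds. In each such round, $Q_2$ receives an irrational value in $[2\beta/n^2,4\beta/n^2]$.

We claim that block $P$ follows Step 5 as long as the value of class $h+1$ exceeds that of $Q_2$. Inductively, suppose $\Theta$ zeroes classes $0,\dots,j$, and let $\hat g$ denote the values on $P$ before thresholding. The classes $0,\dots,j$, the classes $(j+1)',\dots,h'$ and $Q_2$ all lie strictly below $\min\{t_j,\hat g_{j+1}\}$. Every other class is at least this large. The listed classes have total mass $m+n$, so exactly they are discarded. This proves the claim.

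By Step 5, class $h+1$ falls below $Q_2$ within $4n$ rounds, and irrationality excludes a tie. The support then becomes $B\cup Q$. From then on, $P$ is zero and $B\cup Q$ is positive. All comparisons in the $r$ rounds are strict, so they persist for a reservoir of sufficiently large finite mass. □

### C. The Sharp Constant for One Round

Let $\zeta=\sqrt{(11+8\sqrt2)/7}=1.7854\ldots$.

**Theorem 3.** *For $r=1$ and $\mathbf C_1=[c_{vu}]$, every run satisfies*

$$\|(\mathbf x)_{\overline{T_v}}\|^2\le\zeta^2\sum_uc_{vu}\|\mathbf z_u-\mathbf x\|^2.$$

*No smaller constant works for all $K$, even with uniform weights and equal input errors.*

*Proof.* Put $\lambda=2\sqrt2-2$ and $\gamma=\zeta^{-2}=8\sqrt2-11=1-\lambda^2$. Fix $v$, write $T=T_v$ and $\mathbf w=\mathbf w_v^1$, and let $\mathbf z=\mathbf z_u$ with probability $c_{vu}$.

For $i\in S$, let $\mathcal D_i$ be the event that $z_i$ is discarded. Let $Y_i$ be the magnitude of the paired entry on $\mathcal D_i$, and $|z_i|$ otherwise. Define

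$$p_i=\Pr(\mathcal D_i),\qquad d_i=\mathbb E\big[|z_i|\,\big|\,\mathcal D_i\big],\qquad b_i=\mathbb E[Y_i\mid\mathcal D_i]\ge d_i,$$

$$\mathcal E_i=\mathbb E|z_i-x_i|^2+\mathbb E[Y_i^2\,1_{\mathcal D_i}].$$

Conditional means on null events are taken to be zero. We omit indices when they are clear, and write $\bar p=1-p$. Note that $\sum_{i\in S}\mathcal E_i\le\mathbb E\|\mathbf z-\mathbf x\|^2$.

If $\mathbf w$ has fewer than $K$ nonzero entries, then each $i\in S\setminus T$ has $w_i=0$. Jensen's inequality gives $\mathcal E_i\ge\bar p|x_i|^2+p[(|x_i|-d)^2+d^2]\ge|x_i|^2/2$, which suffices.

Otherwise, scale the $K$-th largest magnitude of $\mathbf w$ to 1. Then $\sum_{i\in S}p_ib_i\ge\|(\mathbf w)_{\overline S}\|_1\ge|S\setminus T|$. By summation, it is enough to find $\Lambda\in\{\lambda,1\}$ such that

$$\mathcal E_j\ge\Lambda p_jb_j\qquad(j\in S\cap T),\tag{5}$$

$$\mathcal E_i\ge\gamma|x_i|^2+\Lambda(p_ib_i-1)\qquad(i\in S\setminus T).\tag{6}$$

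*Step 1 (retained coordinates).* Let $j\in S\cap T$ and $s=\mathbb E[Y_j\mid\overline{\mathcal D_j}]$, so that $\bar ps\ge|w_j|\ge1$. Put

$$\sigma^2=\bar p\operatorname{Var}(Y_j\mid\overline{\mathcal D_j})+p\operatorname{Var}(Y_j\mid\mathcal D_j).$$

Since $\mathbb E|z_j-x_j|^2\ge\operatorname{Var}|z_j|$, we have $\mathcal E_j\ge\sigma^2+p\bar p(s-d)^2+pb^2$. If $b\ge1$, then (5) holds with $\Lambda=1$. If $b<1$, then

$$\mathcal E_j\ge\sigma^2+p\big[(s-b)^2/s+b^2\big]\ge p\big[(1-b)^2+b^2\big]\ge\lambda pb.\tag{7}$$

So (5) always holds with $\Lambda=\lambda$. We choose $\Lambda=1$ if (5) allows it, and $\Lambda=\lambda$ otherwise.

In the latter case, some $j$ has $\mathcal E_j<pb$, and hence $b<1$. The first inequality in (7) gives

$$\sigma^2<p\big[3b-(1+1/s)b^2-s\big]\le\frac{ps(5/4-s)}{s+1}.$$

Thus $s<5/4$. Since $ps\le s-1$, we get $2\sigma^2\le(s-1)(5/4-s)$, and so $s+\sqrt2\sigma\le(9+\sqrt2)/8<1.302$. Moreover, $\mathbb E(Y_j-s)_+^2\le\sigma^2$, and $|z_i|\le Y_j$ on $\mathcal D_i$. By the Cauchy–Schwarz inequality, every $i\in S$ satisfies

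$$p_id_i\le p_is+\sigma\sqrt{p_i}\le1.302\max\{p_i,1/2\}.\tag{8}$$

*Step 2 (missed coordinates).* Let $i\in S\setminus T$, and rotate this coordinate so that $x_i\ge0$. Now let $s=\mathbb E[\operatorname{Re}z_i\mid\overline{\mathcal D_i}]$ and $\omega=\bar ps=\operatorname{Re}w_i\in[-1,1]$. By Jensen's inequality,

$$\mathcal E_i\ge\bar p(x_i-s)^2+p(x_i-d)^2+pb^2.$$

If $x_i\le1/2$, then (6) follows from $pb^2-\Lambda(pb-1)\ge\Lambda-\Lambda^2/4>1/2$. Otherwise put $d'=\max\{d,\Lambda/2\}$ and $\nu=pd'$. Then

$$(x_i-d)^2+b^2-\Lambda b\ge(x_i-d')^2+d'^2-\Lambda d'.$$

Minimizing over $x_i$, the left side of (6) minus its right side is at least

$$\bar ps^2+2pd'^2-(\omega+\nu)^2/\lambda^2+\Lambda(1-\nu)=V+\Psi,$$

where

$$V=p\bar p(s-\sqrt2d')^2,\qquad\Psi=ky^2+(a-1+\Lambda)y+\Lambda a,$$

with $a=1-\omega\in[0,2]$, $y=\omega-\nu$ and $k=(5-2\sqrt2)/4$.

If $\Lambda=1$, then $\Psi\ge a-a^2/(4k)\ge0$, because $4k>2$.

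Now let $\Lambda=\lambda$ and suppose $\Psi<0$. We have $\Psi\ge\lambda a-(a-1+\lambda)^2/(4k)$. This bound is concave in $a$ and positive at $a=1-\lambda$ and at $a=2$. Hence $a<1-\lambda$ and $\Psi\ge\lambda a-0.014$.

Also $\Psi<0$ forces $y<(1-\lambda-a)/k$, so $\nu=1-a-y>1-(1-\lambda)/k>0.683$. Inequality (8) remains true with $d'$ in place of $d$. It gives $p>0.524$ and $d'\le1.302$, so $\sqrt2\bar p\nu<0.461$. Therefore

$$V\ge4(p\omega-\sqrt2\bar p\nu)^2\ge4(0.06-a)_+^2\ge0.0144-0.48a.$$

Thus $V+\Psi>0$, which proves (6).

*Step 3 (sharpness).* Let $d=2-\sqrt2$, and let $p>d$ be a rational number close to $d$. Choose $J$ with $pJ$ an integer. Index the nodes, and two coordinate sets $P$ and $Q$, by $\mathbb Z_J$. Take $K=J$ and $\mathbf x=\mathbf 1_P$.

On the arc $\{v+1,\dots,v+pJ\}$, let $\mathbf z_v$ equal $d$ in $P$ and $p$ in $Q$. Off the arc, let it equal $\lambda$ in $P$ and 0 in $Q$. Thresholding discards the entries $d$. The uniform average is $(1-p)\lambda$ on $P$ and $p^2$ on $Q$. Since $(1-d)\lambda=d^2$, the run is strict and $T_v=Q$. Finally, as $p\downarrow d$,

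$$\|\mathbf z_v-\mathbf x\|^2/J\to d\big[(1-d)^2+d^2\big]+(1-d)(1-\lambda)^2=\gamma.\qquad\square$$

## V. Convergence Analysis

### A. Sufficient Conditions

Let $\mathbf h^n$ and $\mathbf f$ have entries $\|\mathbf x_v^n-\mathbf x\|$ and $\|\mathbf e_v\|$, respectively. Put $\rho=\max_v\rho_v$ and $\beta=\max_v\beta_{\max}^{(v)}$.

**Theorem 4.** *Suppose $\delta:=\max_v\delta_{2K}^{(v)}<1$. Let $(\alpha,p)$ be $(\sqrt{12}\,\Gamma(r,K),\infty)$ for any $\mathbf C$, or $(\eta(\sqrt r+\sqrt2),2)$ if $\mathbf C$ is symmetric, or $(\zeta,\infty)$ if $r=1$. Then the iterates of Table I satisfy*

$$\|\mathbf h^{n+1}\|_p\le\frac{\alpha\rho}{\sqrt{1-\delta^2}}\|\mathbf h^n\|_p+\Big(\frac{\alpha\beta}{\sqrt{1-\delta}}+\frac{\sqrt{1+\delta}}{1-\delta}\Big)\|\mathbf f\|_p.$$

*In particular, with $q_v\equiv1$ and no noise, the iterates converge linearly to $\mathbf x$ whenever $\max_v\delta_{3K}^{(v)}<(1+\alpha^2)^{-1/2}$.*

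*Proof.* Set each $\mathbf z_u$ to zero outside the union of $S$ and its retained indices. The vectors $\boldsymbol\phi_v^k$ still form a run for these inputs, whose errors are bounded by Lemma 2. Apply Theorem 1, 2 or 3, and then Lemma 3. For $q_v\equiv1$, use $\rho_v=\delta_{3K}^{(v)}\ge\delta_{2K}^{(v)}$. □

### B. Necessary Conditions

The next lemma turns a run into a recovery problem on which the algorithm repeats the same mistake forever.

**Lemma 5.** *Let $q$ be a power series that converges at 2, with $\mu:=q(2)>0$. Let $\mathbf x$ be real and $K_0$-sparse, let $\mathbf C_1,\dots,\mathbf C_r$ be doubly stochastic, and let $\delta<1$. Suppose that sets $T_v$ and real vectors $\boldsymbol\xi_v$ satisfy the following at every node.*

*(a) The run with budget $K_0$ and inputs $\mathbf z_v=(\boldsymbol\xi_v)_{T_v}+\mu(\boldsymbol\xi_v)_{\overline{T_v}}$ is strict and ends with support $T_v$.*

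*(b) $\|\boldsymbol\xi_v-\mathbf x\|<\delta\|\mathbf x-(\boldsymbol\xi_v)_{T_v}\|$.*

*Then for each $K>K_0$ there is a noiseless instance, with all $\delta_{3K}^{(v)}<\delta$, on which Table I with $q_v=q$ does not converge to the signal. Its matrix $\mathbf C$ is doubly stochastic with positive entries. It is symmetric if all $\mathbf C_k$ equal one symmetric matrix.*

*Proof. Step 1 (Gram matrices).* Let $\mathbf u_v=\mathbf x-(\boldsymbol\xi_v)_{T_v}$. By (b), a multiple of a reflection gives a symmetric $\mathbf G_v$ with

$$(\mathbf G_v-\mathbf I)\mathbf u_v=\boldsymbol\xi_v-\mathbf x,\qquad\|\mathbf G_v-\mathbf I\|_{2\to2}<\delta.$$

Then $\mathbf G_v\mathbf u_v=(\boldsymbol\xi_v)_{\overline{T_v}}$ vanishes on $T_v$. So, for Gram matrix $\mathbf G_v$, the pursuit on $T_v$ returns $(\boldsymbol\xi_v)_{T_v}$. A gradient step of size $\mu$ from there returns $\mathbf z_v$. Condition (b) also forces $(\mathbf x)_{\overline{T_v}}\ne\mathbf 0$.

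*Step 2 (starting from zero).* Append $K-K_0$ coordinates with signal value $\Omega$, include them in each $T_v$, and extend $\mathbf G_v$ by the identity. In the row and column of one new coordinate, place the vector $(\mathbf z_v/\mu-\mathbf G_v\mathbf x)/\Omega$ at the old positions.

On the old coordinates, the gradient step from zero now equals $\mathbf z_v$. The pursuit error depends only on the Gram matrix and $(\mathbf x)_{\overline{T_v}}$, and does so continuously. Hence the step after the pursuit tends to $\mathbf z_v$ there as $\Omega\to\infty$. In both cases the new entries tend to $+\infty$. Fix $\Omega$ so large that both runs are strict and end with supports $T_v$, and that $\|\mathbf G_v-\mathbf I\|_{2\to2}<\delta$ still holds.

*Step 3 (sensing matrices).* Let $D$ be a large power of two, and let $\mathbf H$ be an orthogonal Hadamard matrix of order $D^2$. Let $\mathbf U$ have as many rows as $\mathbf G_v$, these being the normalized indicators of disjoint $D$-element subsets of $\{1,\dots,D^2\}$. Put $\mathbf V=\mathbf U[\mathbf I,\,-\mathbf H]/\sqrt2$ and

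$$\mathbf A_v=\begin{bmatrix}\mathbf G_v^{1/2}&(2\mathbf I-\mathbf G_v)^{1/2}\mathbf V\\ \mathbf 0&[\mathbf I,\ \mathbf H]\end{bmatrix}.$$

Extend the signal by zeros. Then $\mathbf A_v\mathbf A_v^T=2\mathbf I$, so Step S1 is a gradient step of size $\mu$.

The entries of $\mathbf V$ have magnitude at most $D^{-1/2}$. Hence the entries of $\mathbf A_v^T\mathbf A_v-\operatorname{diag}(\mathbf G_v,\mathbf I)$ tend uniformly to zero as $D\to\infty$. For large $D$, we get $\delta_{3K}^{(v)}<\delta$, and the coordinates added in this step are discarded immediately in both runs.

*Step 4 (one combination matrix).* If the $\mathbf C_k$ coincide, let $\mathbf C'$ be their common value. Otherwise arrange $r$ copies of the network in a cycle, with copy $r$ identified with copy 0. Let $\mathbf C'$ make copy $k$ average copy $k-1$ with the weights $\mathbf C_k$. After round $k$, copy $k$ holds the vectors $\boldsymbol\phi_v^k$ generated by the inputs of copy 0. So copy 0 selects the supports $T_v$ at every iteration.

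Finally, mix $\mathbf C'$ with a small multiple of the uniform averaging matrix to obtain $\mathbf C$. Each node has only finitely many possible iterates, so all messages are uniformly bounded. By strictness, a small enough perturbation preserves the supports $T_v$ at every iteration. These supports miss part of the signal. □

Let $\delta^\star(r,K)$ be the supremum of the $\delta\in(0,1]$ with the following property. On every network, and for all matrices with $\delta_{3K}^{(v)}<\delta$, Table I with $q_v\equiv1$ recovers every $K$-sparse signal at every node from noiseless data. Define $\delta^\star_{\rm sym}(r,K)$ in the same way, allowing only symmetric $\mathbf C$.

**Theorem 5.** *For all $r,K\ge1$,*

$$\delta^\star(r,K)\asymp\frac1{\Gamma(r,K)},\tag{9}$$

$$\inf_K\delta^\star_{\rm sym}(r,K)\asymp\frac1{\sqrt r},\tag{10}$$

$$\inf_K\delta^\star(1,K)=\inf_K\delta^\star_{\rm sym}(1,K)=\frac{2\sqrt2-1}{\sqrt{14}}.\tag{11}$$

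*The upper bounds persist if all nodes use any one power series $q$ that converges at 2 with $q(2)>0$. In (10), the constant then depends on $q(2)$.*

*Proof.* The lower bounds follow from Theorem 4, since $1/(1+\zeta^2)=(2\sqrt2-1)^2/14$. For the upper bounds we apply Lemma 5. In (9) and (10) we may assume that $\Gamma$ and $r$, respectively, are large, since the thresholds are at most 1.

*Bound (9).* Take two copies of the example in Theorem 1, with $r$ rounds and budget $K_0$. Let them share $P$ and have their other coordinates disjoint. In the last round, let each node take its average from the other copy. Then the input of node $v$ vanishes on its final support $T_v$. Take this input as $\boldsymbol\xi_v$. Condition (a) holds because scaling all inputs by $\mu$ changes no support. Condition (b) holds for $\delta>\sqrt{6/J}$.

*Bound (10).* Take the example in Theorem 2, where $T_v=B\cup Q$. Divide the signal and the inputs by $\mu$ on $P$, and call the modified inputs $\boldsymbol\xi_v$. Then (a) holds, and the squared ratio of the two norms in (b) is $O((1+\mu^2)/r)$.

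*Bound (11).* First suppose $\mu\ge3/5$. Add a copy $P'$ of $P$ to the example in Theorem 3, and take $\mathbf x=\mathbf 1_{P\cup P'}$ and $K_0=2J$. One group of $J$ nodes has $T_v=P\cup Q$, with $\boldsymbol\xi_v$ equal to the input of that example plus $\mathbf 1_{P'}$. A second group has $P$ and $P'$ interchanged. Each group averages the other uniformly, which is a symmetric choice of weights.

Since $\mu>2-\sqrt2$, the entries equal to $\mu$ are always retained, and (a) holds. The squared ratio in (b) can be made arbitrarily close to $\gamma/(1+\gamma)=1/(1+\zeta^2)$.

If $\mu<3/5$, take one node with $K_0=1$, $\mathbf x=(1,0)$, $T=\{2\}$ and $\boldsymbol\xi=(3/4,\,9/20)$. Condition (a) holds, and the squared ratio in (b) is $106/481<1/(1+\zeta^2)$. □

A single node running hard thresholding pursuit recovers $\mathbf x$ from noiseless data whenever $\delta_{3K}<1/\sqrt3\approx0.577$ [2]. By (11), unit-step DiPSHTP can therefore fail on a network in which every node would succeed alone. These are worst-case statements, based on specially built and possibly very large networks. They make no claim about typical performance with random sensing matrices.
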